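# Unknown Regularity Is Always Feasible, at a Sharp Price of Two on IID Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner is seldom told whether its data are independent and identically distributed (IID) or adversarial. Spece ([16], Section 1.3) calls a problem *feasible under unknown regularity* if one algorithm comes within a constant factor of the minimax regret in each case. He proves feasibility for experts under convex metric loss and for linear optimization over a box by showing that the two minimax values match. He then proposes examining the other settings of online learning one at a time.

Matching cannot work in general. For thresholds under 0–1 loss, the IID value has order $\sqrt T$ and the adversarial value has order $T$ ([3]). One could instead merge an algorithm for each case. However, the usual merging methods cost $\sqrt T$ times the range of the loss, which may dwarf both values.

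This paper asks whether *any* problem is infeasible, and how much IID performance must be surrendered to stay competitive against an adversary. For the prediction game of [16] with randomized decisions, an arbitrary predictor class and an arbitrary loss, the answers are as follows.

1. **Every game is feasible.** Some strategy is within a factor 6 of both minimax values (Theorem 3).
2. **The price on IID data is exactly 2.** Some strategy is within a factor $2+\varepsilon$ of the IID value and exceeds the adversarial value by only $O_\varepsilon(1)$ times the IID value (Theorem 3). Conversely, in certain finite games, a factor $2-\varepsilon$ on IID data forces adversarial regret $e^{\sqrt T/2}$, although the adversarial value is polynomial in $T$ (Theorem 1).
3. **More can be unknown.** A universal constant suffices for any nested family of regularity assumptions between the two extremes (Theorem 4). In games without features, one strategy serves both extremes at all horizons (Theorem 5).

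The upper bounds rest on one principle: under any loss, two strategies can be merged at a cost proportional to the game's own IID value (Theorem 2). No bound on the range or curvature of the loss enters.

Section 2 specifies the game. Sections 3 and 4, which are independent of each other, prove the lower and upper bounds. Section 5 comments on computation, and Section 6 discusses earlier work and what remains open.

## 2 Problem Setup: A Game of Unknown Regularity

Fix non-empty sets $\mathcal X$ of features, $Y$ of labels and $Z$ of predictions, a non-empty class $F\subseteq Z^{\mathcal X}$, and a loss $\mathrm d:Z\times Y\to\mathbb R$. The only assumption on them is

(C1) $\sup_{f\in F}|\mathrm d(f(x),y)|<\infty$ for each fixed $(x,y)$.

Let $\mathcal L_x\subseteq\mathbb R^Y$ be the closed convex hull, in the product topology, of the vectors $\mathrm d(f(x),\cdot)$, $f\in F$. By (C1) it is compact. If $F$ is finite, or compact with the loss continuous in $f$, then $\mathcal L_x$ consists exactly of the expected losses of random choices from $F$.

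> **Given:** $T\in\mathbb Z_+$, $F$, $\mathrm d$
>
> **for** $t=1,\dots,T$ **do**
> 1. Nature shows a feature $x^t$
> 2. Learner selects $\ell^t\in\mathcal L_{x^t}$
> 3. Nature shows a label $y^t$, and Learner loses $\ell^t(y^t)$
>
> **end**
>
> Game 1: Randomized Prediction

A game is **featureless** iff $\mathcal X$ is a singleton. This case includes online convex optimization. It also includes games in which Learner commits to a predictor before seeing the feature, since the feature can then be counted as part of the label.

### 2.1 Strategies and Regimes

A **node** of depth $t$ is a history $(x^1,y^1,\dots,x^{t-1},y^{t-1},x^t)$. A **strategy** assigns to each node an element of $\mathcal L_{x^t}$. By Tychonoff's theorem, the strategies form a compact convex set.

A **regime** is a set of finitely supported laws on $(\mathcal X\times Y)^T$. The regime $\mathrm{IID}$ consists of the product laws $\mu^{\otimes T}$, and $\mathrm{adv}$ consists of all finitely supported laws. Finite support serves to avoid questions of measurability.

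### 2.2 Objective

For a strategy $a$ and a data sequence $\sigma$, write

$$\mathrm{Lum}(a,\sigma):=\sum_t\ell^t(y^t),\qquad \mathrm{Reg}(a,\sigma):=\mathrm{Lum}(a,\sigma)-\inf_{f\in F}\sum_t\mathrm d(f(x^t),y^t).$$

The worst-case regret and the value of a regime $\mathcal P$ are

$$\mathrm{RWC}^{\mathcal P}_T(a):=\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{Reg}(a,\sigma),\qquad \mathrm{Val}^{\mathcal P}_T:=\min_a\mathrm{RWC}^{\mathcal P}_T(a).$$

The minimum is attained because $\mathrm{RWC}^{\mathcal P}_T$ is lower semicontinuous.

**Definition 1** (Competitiveness and Price)**.** A strategy $a$ is **$(\alpha,\beta)$-competitive** iff

$$\mathrm{RWC}^{\mathrm{IID}}_T(a)\le\alpha\,\mathrm{Val}^{\mathrm{IID}}_T\quad\text{and}\quad \mathrm{RWC}^{\mathrm{adv}}_T(a)\le\beta\,\mathrm{Val}^{\mathrm{adv}}_T.$$

The **price of unknown regularity** is the infimum of those $\alpha$ for which there is a finite $\beta$ such that every game, at every horizon, has an $(\alpha,\beta)$-competitive strategy.

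With $\alpha=\beta=C$, competitiveness says that the competitive difference of [16] with constant $C$ is at most 0.

## 3 Lower Bounds

### 3.1 A Game with Traps

The following game offers a bet that recovers half of the benchmark's gain. Each bet has a trap that triggers a large penalty, and a profitable bet must be assembled from the observed sample. An adversary knows that sample and can set the trap, whereas an IID law is fixed too early to do so.

Throughout this section $T$ is sufficiently large. Put

$$G:=T^{1/8},\qquad m:=\lceil T^{3/4}\rceil,\qquad \Lambda:=e^{\sqrt T},\qquad \mathcal X:=\{1,\dots,T^2\}.$$

There are $n\ge2$ **colors**, with $n$ to be chosen in Lemma 2. A **key** is a pair consisting of a feature and a color. A label is a triple $(c,B,R)$, in which $c$ is a color, $B$ is a set of keys, and $R$ is a set of at most $T$ keys. The key of a round with feature $x$ and label $(c,B,R)$ is $(x,c)$.

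It is convenient to describe predictors by their gains, that is, their negated losses. (Formally, $Z=\mathbb R^Y$ and $\mathrm d(z,y)=z(y)$.) A coloring $\kappa$ of $\mathcal X$ is identified with its graph, which is a set of keys.

| Predictor | Indexed by | Gain on $(x,(c,B,R))$ |
|---|---|---|
| Guess | a key $k$ | $G\cdot\mathbf 1\{(x,c)=k\}$ |
| Bet | a non-empty set $S$ of keys | $\mathbf 1\{S\subseteq B\}-\Lambda\mathbf 1\{S\subseteq R\}$ |
| Oracle | a coloring $\kappa$ | $2$ if $c=\kappa(x)$, $\kappa\subseteq B$ and $R=\emptyset$; otherwise $-\Lambda$ |

Guesses have non-negative gain, and no predictor gains more than $G$ in a round. Therefore

$$\mathrm{Val}^{\mathrm{adv}}_T\le GT. \tag{A3.1}$$

### 3.2 Regret Bounds for the Game

**Lemma 1** (IID Value)**.** For every $n$, $\mathrm{Val}^{\mathrm{IID}}_T\le T+O(T^{7/8})$, with an absolute implied constant.

*Proof.* Let $r_t$ count the rounds up to $t$ whose key has appeared earlier. Let $\tau$ be the first $t$ with

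$$r_t<\frac{t(t-1)}{3T}-m, \tag{A3.2}$$

and let $\tau:=T$ if there is none. Note that $\tau\ge2$. Let $S$ be the set of keys of the first $\tau$ rounds.

Learner's default rule is the following. Through round $\tau$, it guesses the latest key having the current feature, or an arbitrary key if the feature is new. After round $\tau$, it bets on $S$.

There is one exception. Let $\nu$ be the empirical distribution of the first $m$ keys, and let $\hat k$ maximize $\nu$. If $\nu(\hat k)\ge1/G$, Learner guesses $\hat k$ in every round after $m$.

*Penalties.* Fix $t\le T$ and a set $R$ of at most $T$ keys. Conditionally on all lying in $R$, the first $t$ keys are IID on at most $T$ points. By concavity and Bonferroni's inequality, their expected number of distinct values is at most

$$T\left(1-(1-1/T)^t\right)\le t-\binom t2\frac1T+\binom t3\frac1{T^2}\le t-\frac{t(t-1)}{3T}.$$

Changing one key changes $r_t$ by at most 1. By the bounded differences inequality, (A3.2) therefore has conditional probability at most $e^{-2m^2/t}\le e^{-2\sqrt T}$.

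The set $R$ of each round is independent of the earlier rounds. Summing over that round and over the possible values of $\tau$, the expected total penalty is at most $\Lambda T^2e^{-2\sqrt T}\le1$. Penalties are ignored in the rest of the proof, so all of Learner's gains are non-negative.

*Benchmark.* Let $\Delta$ be the sup-norm distance between $\nu$ and the empirical distribution of all $T$ keys. An empirical distribution of $t$ IID keys has mean squared Euclidean error at most $1/t$, so $\mathbb E\Delta\le2/\sqrt m$.

Let $E$ be the event that some oracle gains 2 in every round. Outside $E$, every oracle has negative total gain. The best predictor thus gains at most

$$\max\left\{T,\ GT\big(\nu(\hat k)+\Delta\big),\ 2T\mathbf 1_E\right\}. \tag{A3.3}$$

*Case $\nu(\hat k)\ge1/G$.* The quantity (A3.3) is at most $GT\nu(\hat k)+T+GT\Delta$. Learner gains at least $GT\nu(\hat k)-GT\Delta-Gm$. The regret is at most $T+2GT\Delta+Gm$.

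*Case $\nu(\hat k)<1/G$.* The quantity (A3.3) is at most $T+T\mathbf 1_E+GT\Delta$. On $E$, the feature determines the key, so every repeated key through round $\tau$ is guessed correctly. Also on $E$, $S\subseteq\kappa\subseteq B$ in every round, so every bet gains 1. Since (A3.2) fails at $\tau-1$, Learner's gain on $E$ is at least

$$G\left(\frac{(\tau-2)^2}{3T}-m\right)+T-\tau\ \ge\ T-\frac TG-Gm-2.$$

The last step uses $Gu^2/(3T)-u\ge-3T/(4G)$ for all real $u$. Whether or not $E$ occurs, the regret is at most $T+GT\Delta+T/G+Gm+2$.

Taking expectations concludes, because $GT\,\mathbb E\Delta$, $T/G$ and $Gm$ are all $O(T^{7/8})$. □

**Lemma 2** (Cost of Avoiding Traps)**.** For $n$ large enough in terms of $T$, every strategy $a$ with $\mathrm{RWC}^{\mathrm{adv}}_T(a)\le\sqrt\Lambda$ has

$$\mathrm{RWC}^{\mathrm{IID}}_T(a)\ge2T-4G.$$

*Proof.* Represent each decision of $a$ as a mixture of predictors. At a given node, let $K$ be the set of earlier keys, so that $|K|<T$. Call a predictor **exposed** iff it is an oracle or a bet on a subset of $K$. Let $\eta$ be the total weight of the exposed predictors.

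Nature can answer at this node with a non-empty $R\supseteq K$ and then continue arbitrarily. On that sequence Learner gains at most $GT-\eta\Lambda$, and the benchmark gains at least 0. Hence, at every node,

$$\eta\le\frac{\sqrt\Lambda+GT}{\Lambda}\le\frac1T. \tag{A3.4}$$

Now draw a coloring $\kappa$ uniformly, and then draw IID data from the following law $\mu_\kappa$:

- the feature $x$ is uniform, $c=\kappa(x)$, and $R=\emptyset$;
- independently of $x$, the set $B$ contains $\kappa$ and contains each other key independently with probability $1/T$.

The oracle for $\kappa$ gains $2T$. It remains to bound Learner's gain.

Condition on the node of round $t$. For each feature $x$, let $C_x$ be the set of colors $c$ such that $(x,c)$ belongs to all the earlier sets $B$. All colorings consistent with the data have the same likelihood. So $\kappa(x)$ is conditionally uniform on $C_x$ whenever $x$ is absent from the first $t-1$ rounds.

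Call the node **typical** iff $x^t$ is new and every $C_x$ has at least $T$ elements. Unconditionally, $|C_x|-1$ is binomial with parameters $n-1$ and $T^{-(t-1)}$. Thus, for large $n$, the node of each round is typical with probability at least $1-2/T$.

At a typical node, the conditional expected gains are bounded as follows.

- A guess gains at most $G/T$.
- An unexposed bet involves a key outside $K$. That key lies in $\kappa$ with probability at most $1/T$ (with probability 0 if its feature appeared earlier). So it lies in the next $B$ with probability at most $2/T$, and the bet gains at most $2/T\le G/T$.
- The exposed predictors together contribute at most $2/T\le G/T$, by (A3.4).

At any other node Learner gains at most $G$. Its expected gain is therefore at most $4G/T$ per round. The regret averaged over $\kappa$ is at least $2T-4G$, so some $\mu_\kappa$ forces this much. □

**Theorem 1** (Price Lower Bound)**.** For every $\alpha<2$, every $\beta<\infty$ and all large $T$, there is a finite game with no $(\alpha,\beta)$-competitive strategy. In that game $\mathrm{Val}^{\mathrm{adv}}_T\le T^{9/8}$, yet every strategy within a factor $\alpha$ of the IID value has adversarial regret above $e^{\sqrt T/2}$.

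*Proof.* By Lemma 1, $\alpha\,\mathrm{Val}^{\mathrm{IID}}_T<2T-4G$ for large $T$. Apply Lemma 2 and (A3.1). □

### 3.3 Two Variants

Features are not needed for the price to exceed 1.

**Proposition 1** (Featureless Games)**.** For every $\alpha<4/3$ and $\beta<\infty$, some finite featureless game has no $(\alpha,\beta)$-competitive strategy.

*Proof.* Move the feature into the label and lower the oracles' gain from 2 to $4/3$. Index the guesses by sets $K$ of at most $T$ keys, with gain $\mathbf 1\{(x,c)\in K\}$. The adversarial value is at most $4T/3$.

Let Learner guess the set of earlier keys through round $\tau$ and then bet on $S$. Penalties are bounded as in Lemma 1, and the benchmark gains at most $T+\frac T3\mathbf 1_E$. On $E$, Learner gains at least

$$\frac{(\tau-2)^2}{3T}-m+T-\tau\ge\frac T3-m-2.$$

Hence $\mathrm{Val}^{\mathrm{IID}}_T\le T+m+3$.

Under $\mu_\kappa$, a guess has conditional expected gain at most $1/T$, because it covers at most $T$ of the $T^2$ equally likely features. The rest of the proof of Lemma 2 applies with 2 in place of $G$. So adversarial regret at most $\sqrt\Lambda$ forces IID regret at least $4T/3-8$. □

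Spece also considers a Learner that may output any element of $Z$, including predictions that no member of $F$ makes. That extension has no universal constant.

**Corollary 1** (Unrestricted Predictions)**.** If Learner may randomize over all of $Z$, then for all large $T$ there is a finite game with no $(C,C)$-competitive strategy for any $C<T/2$.

*Proof.* Take the game of Section 3.1, with $Z$ reduced to the predictions that occur, and let $V$ be its IID value. Then $V\ge1$: a constant sequence with a uniformly random color and $B=R=\emptyset$ forces expected regret at least $G(1-1/n)$.

For each prediction, add to $Z$ a copy whose loss is lower by $(V-1)/T$, leaving $F$ unchanged. Using the copies lowers every regret by $V-1$. The new IID value is 1, and the new adversarial value is at most $GT$.

By Lemmas 1 and 2, every strategy now has either IID regret at least $2T-4G-V\ge T/2$, or adversarial regret at least $\sqrt\Lambda-V\ge(T/2)GT$. □

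## 4 Upper Bounds

Return to an arbitrary instance of Game 1. All distributions in this section have finite support.

### 4.1 Jensen Gaps

For a feature $x$ and a distribution $p$ on $Y$, define the Bayes risk and the excess risk by

$$H_x(p):=\min_{\ell\in\mathcal L_x}\langle\ell,p\rangle=\inf_{f\in F}\mathbb E_p\,\mathrm d(f(x),y),\qquad e_p(\ell):=\langle\ell,p\rangle-H_x(p)\ge0.$$

**Definition 2** (Single-Feature Value)**.** Let

$$U_T:=\sup_x\ \min_a\ \sup_p\ \mathbb E\sum_{t=1}^Te_p(\ell^t),$$

where every feature equals $x$ and the labels are IID from $p$.

On such data the benchmark's expected loss is at most $TH_x(p)$. Consequently

$$0\le U_T\le\mathrm{Val}^{\mathrm{IID}}_T\le\mathrm{Val}^{\mathrm{adv}}_T. \tag{A4.1}$$

If $U_T=\infty$, the bounds below are vacuous, so assume it is finite.

For distributions $p,q$ and $w\in[0,1]$, the **Jensen gap** at $x$ and the **affinity** are

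$$\Gamma_{p,q}(w):=H_x\big((1-w)p+wq\big)-(1-w)H_x(p)-wH_x(q),\qquad \rho(p,q):=\sum_y\sqrt{p(y)q(y)}.$$

The gap is the one-round cost of not knowing which of $p$ and $q$ generates the label. If they are hard to tell apart, an IID Nature can charge that cost repeatedly. The next lemma quantifies this by Le Cam's two-point method ([13]).

**Lemma 3** (Two-Point Bound)**.** If $h\ge1-\rho(p,q)^2$, then for all $x$ and $w$,

$$\Gamma_{p,q}(w)\le U_T\left(\frac1T+\sqrt{\frac hT}+2h\right).$$

*Proof.* By monotonicity, assume $h=1-\rho(p,q)^2$. Every $\ell\in\mathcal L_x$ satisfies

$$(1-w)e_p(\ell)+we_q(\ell)\ge\Gamma_{p,q}(w).$$

Let $\omega_t:=\sum\min\{p^{\otimes t},q^{\otimes t}\}$, the sum being over label histories of length $t$. Apply the preceding inequality to each decision of the optimal strategy in Definition 2. Since excess risks are non-negative,

$$U_T\ge\Gamma_{p,q}(w)\sum_{t=0}^{T-1}\omega_t.$$

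Affinity is multiplicative over products, and total variation distance is at most $\sqrt{1-\rho^2}$. Therefore

$$\omega_t\ge1-\sqrt{1-(1-h)^t}\ge\max\left\{1-\sqrt{th},\ \tfrac12(1-h)^t\right\}.$$

Put $u:=\sqrt{hT}$. It suffices to show that $\sum_{t<T}\omega_t\ge T/(1+u+2u^2)$.

If $u\le1$, the first bound on $\omega_t$ gives a sum of at least $T(1-2u/3)$, and

$$(1-2u/3)(1+u+2u^2)=1+\tfrac13u+\tfrac43u^2(1-u)\ge1.$$

If $u>1$, the second bound and $(1-h)^T\le1/(1+hT)$ give a sum of at least

$$\frac{1-(1-h)^T}{2h}\ge\frac T{2+2u^2}\ge\frac T{1+u+2u^2}.\qquad\square$$

Lemma 3 does not improve when one of the two laws is very unlikely. Inserting an intermediate distribution repairs this.

**Lemma 4** (Weighted Two-Point Bound)**.** Let $s:=\sqrt{w(1-w)}$ and $\delta:=s\,(1-\rho(p,q))$. Then

$$\Gamma_{p,q}(w)\le U_T\left(\frac{1+s}T+3\sqrt{\frac\delta T}+12\delta\right). \tag{A4.2}$$

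*Proof.* The gap vanishes for $w\in\{0,1\}$, so by symmetry assume $0<w\le1/2$. Put

$$\theta:=\sqrt{w/(1-w)}\le2s\le1,\qquad r:=(1-\theta)p+\theta q.$$

Because $s\theta=w$, one has $(1-w)p+wq=(1-s)p+sr$. Expanding the definitions gives

$$\Gamma_{p,q}(w)=\Gamma_{p,r}(s)+s\,\Gamma_{p,q}(\theta). \tag{Id4.3}$$

Let $h:=1-\rho(p,q)^2$, so that $sh\le2\delta$. The triangle inequality in $\mathbb R^2$ yields

$$\rho(p,r)=\sum_y\left\|\left(\sqrt{1-\theta}\,p(y),\ \sqrt{\theta p(y)q(y)}\right)\right\|_2\ge\sqrt{1-\theta+\theta\rho(p,q)^2}.$$

Thus $1-\rho(p,r)^2\le\theta h\le4\delta$. By Lemma 3 and $s\le1/2$,

$$\Gamma_{p,r}(s)\le U_T\left(\frac1T+2\sqrt{\frac\delta T}+8\delta\right),\qquad s\,\Gamma_{p,q}(\theta)\le U_T\left(\frac sT+\sqrt{\frac\delta T}+4\delta\right).$$

Substituting into (Id4.3) concludes. □

### 4.2 Merging Two Strategies

Consider pairs $(\gamma_0,\gamma_1)$ such that

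(C2) $1+3\sqrt s+13s\le(1-w)\gamma_0+w\gamma_1$ for all $w\in[0,1]$, where $s=\sqrt{w(1-w)}$.

**Proposition 2** (Valid Pairs)**.** Condition (C2) holds for $(10,10)$, for $(5,30)$, and for $(1+\varepsilon,\,10^5\varepsilon^{-3})$ with $0<\varepsilon\le1$.

*Proof.* The first pair follows from $s\le1/2$.

For the second, use $\sqrt s\le s+1/4$ and $16s\le2.56+25s^2$. The left side of (C2) is then at most $5+25w$.

For the third, the left side is at most $1+16w^{1/4}\le1+\varepsilon+16^4\varepsilon^{-3}w$, since $z\le\varepsilon+z^4/\varepsilon^3$ for $z\ge0$. □

**Theorem 2** (Merging at the IID Rate)**.** Suppose (C2). For any strategies $a_0,a_1$, there is a strategy $a$ such that, on every sequence $\sigma$ of length at most $T$,

$$\mathrm{Lum}(a,\sigma)\le\mathrm{Lum}(a_i,\sigma)+\gamma_iU_T,\qquad i=0,1. \tag{A4.4}$$

*Proof.* The constraints (A4.4) are continuous and affine on a compact convex set. By the finite intersection property and finite-dimensional separation, they have a common solution provided each finite convex combination of them has a solution.

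Such a combination is given by finitely supported non-negative measures $P,Q$ on sequences of length at most $T$, with total masses $1-w$ and $w$. Put $s:=\sqrt{w(1-w)}$. By (C2), it is enough to find $a$ with

$$\sum_\sigma P(\sigma)\big[\mathrm{Lum}(a,\sigma)-\mathrm{Lum}(a_0,\sigma)\big]+\sum_\sigma Q(\sigma)\big[\mathrm{Lum}(a,\sigma)-\mathrm{Lum}(a_1,\sigma)\big]\le U_T\left(1+3\sqrt s+13s\right). \tag{A4.5}$$

For a node $v$, let $P_v,Q_v$ be the masses of the sequences passing through $v$. Let $p_v,q_v$ be the corresponding conditional laws of the next label, chosen arbitrarily when the mass is zero. Only nodes with $M_v:=P_v+Q_v>0$ matter. For these, put

$$w_v:=Q_v/M_v,\qquad s_v:=\sqrt{w_v(1-w_v)},\qquad \delta_v:=s_v\big(1-\rho(p_v,q_v)\big).$$

At $v$, whose current feature is $x$, let $a$ minimize the expected loss under $(1-w_v)p_v+w_vq_v$. The decisions of $a_0$ and $a_1$ have expected losses at least $H_x(p_v)$ and $H_x(q_v)$ under $p_v$ and $q_v$, respectively. The left side of (A4.5) is therefore at most

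$$\sum_vM_v\,\Gamma_{p_v,q_v}(w_v). \tag{A4.6}$$

Let $\Phi_t$ be the sum of $M_vs_v=\sqrt{P_vQ_v}$ over the nodes of depth $t$, with $\Phi_{T+1}:=0$. By Cauchy–Schwarz, $\Phi_1\le s$. The children of $v$ reached through the label $y$ have total masses at most $P_vp_v(y)$ and $Q_vq_v(y)$. So Cauchy–Schwarz also gives

$$\Phi_{t+1}\le\sum_{v\text{ of depth }t}\sqrt{P_vQ_v}\,\rho(p_v,q_v)=\Phi_t-\sum_{v\text{ of depth }t}M_v\delta_v.$$

Summing over depths,

$$\sum_vM_v\le T,\qquad\sum_vM_vs_v\le Ts,\qquad\sum_vM_v\delta_v\le s.$$

The first and third of these imply $\sum_vM_v\sqrt{\delta_v/T}\le\sqrt s$. Applying (A4.2) to each term of (A4.6) now proves (A4.5). □

### 4.3 Competitiveness

**Theorem 3** (Universal Feasibility)**.** In every game and at every horizon:

(i) for each $\varepsilon\in(0,1]$, some strategy $a$ has

$$\mathrm{RWC}^{\mathrm{IID}}_T(a)\le(2+\varepsilon)\mathrm{Val}^{\mathrm{IID}}_T,\qquad \mathrm{RWC}^{\mathrm{adv}}_T(a)\le\mathrm{Val}^{\mathrm{adv}}_T+10^5\varepsilon^{-3}\,\mathrm{Val}^{\mathrm{IID}}_T;$$

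(ii) some strategy is $(6,6)$-competitive.

*Proof.* Let $a_0$ and $a_1$ be minimax for the IID and adversarial regimes, respectively. Two strategies' regrets on a sequence differ by exactly the difference of their cumulative losses. So (i) follows from Theorem 2, (A4.1), and the third pair of Proposition 2.

For (ii), if $\mathrm{Val}^{\mathrm{adv}}_T\le6\,\mathrm{Val}^{\mathrm{IID}}_T$, use $a_1$. Otherwise merge with the pair $(5,30)$. The IID regret is then at most $6\,\mathrm{Val}^{\mathrm{IID}}_T$, and the adversarial regret is at most

$$\mathrm{Val}^{\mathrm{adv}}_T+30\,\mathrm{Val}^{\mathrm{IID}}_T\le6\,\mathrm{Val}^{\mathrm{adv}}_T.\qquad\square$$

**Corollary 2** (Exact Price)**.** The price of unknown regularity is 2.

*Proof.* Theorem 3(i) and (A4.1) give a $(2+\varepsilon,\,1+10^5\varepsilon^{-3})$-competitive strategy in every game. Theorem 1 excludes every $\alpha<2$. □

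### 4.4 Nested Regimes

Regularity often comes in degrees, such as Markov order, number of change points, or number of corrupted rounds. The number of degrees does not affect the constant.

**Theorem 4** (Competitiveness along a Chain)**.** Fix a game, a horizon, and any family of regimes that is totally ordered by inclusion and whose members all contain $\mathrm{IID}$. Some strategy $a$ satisfies

$$\mathrm{RWC}^{\mathcal P}_T(a)\le22\,\mathrm{Val}^{\mathcal P}_T$$

for every $\mathcal P$ in the family.

*Proof.* Add $\mathrm{IID}$ to the family and put $V:=\mathrm{Val}^{\mathrm{IID}}_T$. Regimes of infinite value impose no constraint. If $V=0$, then $U_T=0$, so each $\mathcal L_x$ has a pointwise least element, and playing it is optimal in every regime. Assume therefore that $0<V<\infty$.

Fix an integer $j\ge0$. As $\mathcal P$ ranges over the members of value at most $2^jV$, the sets $\{a:\mathrm{RWC}^{\mathcal P}_T(a)\le2^jV\}$ are non-empty, closed and nested. They have a common element $b_j$.

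Given $J$, merge $b_{J-1}$ with $b_J$ using the pair $(10,10)$, merge $b_{J-2}$ with the result, and continue down to $b_0$. This produces a strategy $a$ with

$$\mathrm{Lum}(a,\sigma)\le\mathrm{Lum}(b_j,\sigma)+10(j+1)V$$

for all $\sigma$ and all $j\le J$. By compactness, one strategy satisfies this for all $j$.

For a member $\mathcal P$ of finite value, take the least $j$ with $\mathrm{Val}^{\mathcal P}_T\le2^jV$. If $j=0$, the ratio of regret to value is at most 11. Otherwise $\mathrm{Val}^{\mathcal P}_T>2^{j-1}V$, and the ratio is at most $2+10(j+1)2^{1-j}\le22$. □

### 4.5 Unknown Horizon

**Theorem 5** (Competitiveness at All Horizons)**.** Every featureless game has a single strategy that is $(45,44)$-competitive at every horizon.

*Proof.* If $U_1=0$, a pointwise least decision has zero regret. If $U_1=\infty$, all values are infinite. Otherwise $0<U_1=\mathrm{Val}^{\mathrm{adv}}_1<\infty$, where the equality follows from (A4.1) and from taking point masses in Definition 2.

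Consider three costs, each with a bound $D_N$ that some strategy meets on all runs of length at most $N$.

1. *Expected cumulative excess risk on IID data, with $D_N=U_N$.* Shorter runs are covered because excess risks are non-negative.
2. *Regret on arbitrary data, with $D_N=\mathrm{Val}^{\mathrm{adv}}_N$.* Shorter runs are covered because Nature can extend a non-empty sequence without lowering the regret. Indeed, if $\ell_*$ is a best decision for the sequence and $\ell$ is Learner's next decision, then some label $y$ already in the sequence has $\ell(y)\ge\ell_*(y)$.
3. *Loss in excess of the better of two given strategies, with $D_N=10U_N$.* This is Theorem 2, which also applies to the strategies' continuations after any history.

In each case $D_N$ is non-decreasing and the cost is subadditive over restarts. Restart in epochs of lengths

$$N_k:=\sup\{N:D_N\le2^kD_1\},\qquad k=0,1,\dots$$

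If $N_k=\infty$, compactness supplies a strategy that meets the bound $2^kD_1$ forever.

If round $T$ lies in epoch $k\ge1$, then $T>N_{k-1}$, so $D_T>2^{k-1}D_1$. The total cost is at most $2^{k+1}D_1\le4D_T$. In epoch 0 it is at most $D_1\le D_T$.

Apply this construction to the first two costs to obtain strategies $a_0$ and $a_1$. Then apply it to the third cost to merge them into $a$. For every $T$,

$$\mathrm{RWC}^{\mathrm{adv}}_T(a)\le4\,\mathrm{Val}^{\mathrm{adv}}_T+40U_T\le44\,\mathrm{Val}^{\mathrm{adv}}_T.$$

On IID data from $p$, the expected regret of any strategy is its expected cumulative excess risk plus

$$TH_x(p)-\mathbb E\inf_{f\in F}\sum_{t=1}^T\mathrm d(f(x),y^t).$$

This term does not depend on the strategy, and excess risks are non-negative, so it is at most $\mathrm{Val}^{\mathrm{IID}}_T$. The IID regret of $a$ is therefore at most $\mathrm{Val}^{\mathrm{IID}}_T+4U_T+40U_T\le45\,\mathrm{Val}^{\mathrm{IID}}_T$. □

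## 5 Computation

The upper bounds are existence statements. In a finite game, the constraints (A4.4) form a linear program whose size is exponential in $T$. No efficient implementation is claimed.

## 6 Conclusion

For Game 1, feasibility under unknown regularity need not be checked setting by setting, and it does not depend on the two values matching. Whatever makes two strategies expensive to merge already makes IID learning expensive. Protection against an adversary costs at most a factor $2+\varepsilon$ on IID data, and no factor below 2 suffices in general.

### 6.1 Other Relevant Literature

**Merging.** Vovk's Aggregating Algorithm ([17]) merges strategies at constant cost when the loss is mixable. Exponential weights merges them at cost $O(\sqrt T)$ for losses in $[0,1]$ ([5]). For such losses, Even-Dar, Kearns, Mansour and Wortman ([8]) and Sani, Neu and Lazaric ([15]) obtain constant cost against a favored strategy, at a cost of $\sqrt T$ up to logarithmic factors against the other. Koolen ([9]) studies the exact trade-off between two experts under absolute loss. Theorem 2 replaces these loss-specific hypotheses and rates by the IID value of the game itself.

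**Multiple regularity settings.** The closest results are FlipFlop ([6]) and SMART ([2]). For losses in $[0,1]$, SMART's regret is at most 1 plus $e/(e-1)$ times the smaller of a given worst-case bound and the regret of follow-the-leader. This is a guarantee on each sequence, and it yields feasibility when follow-the-leader is near-minimax on IID data and the range of the loss is no larger than the order of the IID value. Theorem 3 needs neither condition. The lower bound of 1.43 in [2] concerns that per-sequence benchmark rather than the two minimax values.

For experts, Bilodeau, Negrea and Roy ([4]) adapt to a spectrum of constraints between IID data with a gap and adversarial data. Their regimes need not contain all IID laws, so their results and Theorem 4 are complementary. For proper losses, [12] bounds a forecaster's regret by an IID lower bound times a logarithmic factor.

**Techniques.** Expressing minimax regret through Jensen gaps is due to Abernethy, Agarwal, Bartlett and Rakhlin ([1]). Charging regret to information gained follows Russo and Van Roy ([14]); Lattimore and Szepesvári ([10]) use general potentials for this purpose, including the square root. Lemma 3 is a cumulative form of the Hellinger-modulus argument of [13, 7]. Lemma 1 uses the bounded differences inequality of [11], and the restarts in Theorem 5 are a form of the doubling trick ([5]).

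### 6.2 Future Work

The least $C$ for which every game has a $(C,C)$-competitive strategy lies between 2 and 6, and is not determined here. For featureless games, the price lies between $4/3$ and 2. It is also open whether $\alpha=2$ itself is attainable with a finite $\beta$, and whether Theorem 5 extends to games with features.
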